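\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\bm{1}}
\newcommand{\vv}{\bm{v}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\TL}{\mathsf{TL}}
\newcommand{\GTL}{\mathsf{GTL}}
\newcommand{\GNN}{\mathsf{GNN}}
\newcommand{\WL}[1]{#1\text{-}\mathsf{WL}}
\newcommand{\col}{\mathsf{col}}
\newcommand{\atp}{\mathsf{atp}}
\newcommand{\free}{\mathsf{free}}
\newcommand{\crf}{\mathsf{cr}}
\newcommand{\gcr}{\mathsf{gcr}}
\newcommand{\wl}{\mathsf{wl}}
\newcommand{\vwl}{\mathsf{vwl}}
\newcommand{\gwl}{\mathsf{gwl}}
\newcommand{\dwl}{\mathsf{dwl}}
\newcommand{\bag}[1]{\{\!\{#1\}\!\}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
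\newtheorem{definition}{Definition}

\title{Separation Power of Tensor Languages: A Direct Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The separation power of a graph neural network can be bounded by writing its layers in a tensor language and counting indices and nested summations. This method rests on a theorem of Geerts and Reutter: expressions with $k+1$ indices and summation depth $t$ separate the same vertices as $t$ rounds of the $k$-dimensional Weisfeiler-Leman algorithm. Their proof passes through finitary and infinitary counting logics and invokes the Cai-F\"urer-Immerman characterization. We give a proof of about one page that starts from the definitions and uses no outside result. It shows that the list of the values of all expressions obeys the recursion that defines the algorithm, so that the upper and the lower bound come out of one chain of four equivalences. Real vertex labels and arbitrary functions need no extra step. The same argument gives the versions for color refinement, graph embeddings and general aggregation.
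\end{abstract}

\section{Introduction}

Graph neural networks ($\GNN$s) map vertices or graphs to real vectors. Two inputs that always receive the same vector also receive the same prediction, however the network is trained. It is therefore useful to know which inputs an architecture can tell apart.

\paragraph{Separation power.}
Since the work of \citet{xu} and \citet{morris}, this question is usually answered by a comparison with color refinement or with the $k$-dimensional Weisfeiler-Leman algorithm ($\WL{k}$). \citet{gr} made such comparisons routine. They introduced a tensor language $\TL$ in which the layers of many $\GNN$s can be written down directly, and proved that \emph{expressions with $k+1$ indices and summation depth $t$ have exactly the separation power of $t$ rounds of $\WL{k}$.}

Their proof is indirect. For the upper bound, expressions are translated into an infinitary counting logic, which is compared with a finitary one, which is in turn compared with $\WL{k}$ by the theorem of \citet{cfi}. The lower bound needs a translation in the opposite direction. Both translations are then revised to allow real vertex labels.

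\paragraph{A direct proof.}
We regard all expressions of a given depth as a single embedding, with one coordinate for each expression, and ask what one more summation adds to it. Two observations answer this. First, expressions can be multiplied, and so \emph{knowing all their sums is the same as knowing the multiset of their joint values}. Second, a summation binds one of the $k+1$ indices, and so \emph{an expression sees a $(k+1)$-tuple only through its atomic type and its subtuples of length $k$}. Put one after the other, these observations spell out the update rule of $\WL{k}$.

In summary, we reprove all four separation theorems of \citet[Theorems 4.1--4.4]{gr}, with the same numbers of indices and rounds, for real vertex labels and arbitrary functions. No logic, game or graph decomposition is involved, and we use nothing about $\WL{k}$ other than its definition. The complete proof of the main theorem consists of Sections~\ref{app:rename}, \ref{app:lemmas} and~\ref{app:main}.

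\paragraph{Related work.}
The link between $\WL{k}$ and counting logic is due to \citet{il} and \citet{cfi}; see \citet{grohe} for a survey. Our second observation is the numerical form of a fact about formulas that underlies this link. A different description of $\WL{k}$ uses homomorphism counts \citep{dvorak,dgr}. Its round-by-round version for tuples \citep[Theorem~2.2]{rs} is the closest relative of our Proposition~\ref{prop:tuples}. Our first observation is Lagrange interpolation, which is also used by \citet{dvorak}, \citet{fss} and \citet{gr}. In the same spirit, \citet{maron} encode multisets by power sums. We thus claim no novelty for the ingredients. Our contribution is to combine them so that no formalism is needed between the language and the algorithm. Section~\ref{app:related} of the supplementary material compares the proofs.

\section{Background}

We write $[n]$ for $\{1,\ldots,n\}$ and $\bag{\cdots}$ for a multiset. A graph $G=(V_G,E_G,\col_G)$ is simple and undirected, has vertex set $V_G=[n]$ for some $n\geq1$, and carries labels $\col_G:V_G\to\R^\ell$. The dimension $\ell$ is fixed. \citet{gr} also fix $n$, which we do not need. The set of neighbors of $v$ is $N_G(v)$. For $s\geq 0$, let $\cG_s$ consist of all pairs $(G,\vv)$ with $\vv\in V_G^s$. Appending $u$ to $\vv$ gives the tuple $\vv u$, and overwriting the $i$-th entry of $\vv$ by $u$ gives $\vv[u/i]$. The \emph{atomic type} $\atp_s(G,\vv)$ records the labels $\col_G(v_i)$ and, for all $i,j\in[s]$, whether $v_i=v_j$ and whether $v_iv_j\in E_G$.

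\emph{Color refinement} starts from $\crf^{(0)}(G,v):=\col_G(v)$ and continues with
\[
\crf^{(t+1)}(G,v):=\bigl(\crf^{(t)}(G,v),\bag{\crf^{(t)}(G,u)\mid u\in N_G(v)}\bigr).
\]
For $k\geq1$, the (folklore) algorithm $\WL{k}$ starts from $\wl_k^{(0)}:=\atp_k$ and continues with $\wl_k^{(t+1)}(G,\vv):=(\wl_k^{(t)}(G,\vv),M)$, where
\[
M:=\bag{\bigl(\atp_{k+1}(G,\vv u),\wl_k^{(t)}(G,\vv[u/1]),\ldots,\wl_k^{(t)}(G,\vv[u/k])\bigr)\mid u\in V_G}.
\]
A vertex gets the label $\vwl_k^{(t)}(G,v):=\wl_k^{(t)}(G,(v,\ldots,v))$. A graph gets the labels
\[
\gcr^{(t)}(G):=\bag{\crf^{(t)}(G,v)\mid v\in V_G},\qquad
\gwl_k^{(t)}(G):=\bag{\wl_k^{(t)}(G,\vv)\mid \vv\in V_G^k}.
\]
The superscript $(\infty)$ refers to the stable labelling, which separates two inputs precisely when some round does.

\section{Specifying GNNs}\label{sec:tl}

We recall the language of \citet{gr}. It describes a tensor by a formula for its entries. For instance, $\sigma\bigl(P_1(x_1)+\sum_{x_2}E(x_1,x_2)\cdot P_1(x_2)\bigr)$ describes a layer that adds the first features of a vertex and of its neighbors, and then applies an activation function $\sigma$.

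\paragraph{Syntax.}
Let $\Omega$ be any collection of functions $\R^p\to\R$, where $p$ may vary. The expressions of $\TL(\Omega)$ are given by
\[
\varphi:=\underbrace{\one_{x=y}\mid\one_{x\neq y}\mid E(x,y)\mid P_j(x)}_{\text{atoms}}\mid
\underbrace{\varphi\cdot\varphi\mid\varphi+\varphi\mid c\cdot\varphi\mid f(\varphi,\ldots,\varphi)}_{\text{pointwise operations}}\mid\textstyle\sum_x\varphi,
\]
with index variables $x,y$, and with $j\in[\ell]$, $c\in\R$ and $f\in\Omega$. The summation $\sum_x$ binds $x$, and $\free(\varphi)$ is the set of variables with an unbound occurrence in $\varphi$. The \emph{summation depth} is the largest number of nested summations. The fragment $\TL_{k+1}(\Omega)$ uses only the variables $x_1,\ldots,x_{k+1}$, each of which may be bound many times. Its expressions of depth at most $t$ form $\TL_{k+1}^{(t)}(\Omega)$.

\paragraph{Semantics.}
Given a graph $G$ and a valuation $\nu$ from variables to $V_G$, an expression has a value $\varphi(G,\nu)\in\R$. The first three atoms are the $0/1$-indicators of $\nu(x)=\nu(y)$, $\nu(x)\neq\nu(y)$ and $\nu(x)\nu(y)\in E_G$. The atom $P_j(x)$ has value $\col_G(\nu(x))_j$. Pointwise operations act on the values of their arguments, and
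\[
\bigl(\textstyle\sum_x\varphi\bigr)(G,\nu):=\sum_{u\in V_G}\varphi(G,\nu[x\mapsto u]).
\]
Only the vertices assigned to free variables matter. If these variables are among $x_1,\ldots,x_s$, then $\varphi$ defines a function $\varphi(G,\vv)$ on $\cG_s$, by assigning $v_i$ to $x_i$.

\paragraph{Blocks and renaming.}
The \emph{blocks} of an expression are those of its atoms and summations that do not lie inside a summation. Two facts are immediate from the definitions.
\begin{itemize}
\item[(B)] An expression is built from its blocks by pointwise operations, so its value is a fixed function of theirs. Every free variable of a block is free in the expression.
\item[(S)] Swapping two variables at all their occurrences, free and bound, preserves the depth. It also preserves the value, if the same swap is made in the valuation.
\end{itemize}
Merging variables takes more care: writing $x_1$ for $x_2$ in $\sum_{x_1}E(x_2,x_1)$ changes its meaning. The usual remedy is to rename the bound variable, and this never needs an additional one.

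\begin{proposition}\label{prop:rename}
Let $X=\{x_1,\ldots,x_{k+1}\}$. For each $\varphi\in\TL_{k+1}(\Omega)$ and each map $\pi:X\to X$, there is an expression $\varphi^\pi\in\TL_{k+1}(\Omega)$ of the same depth such that $\free(\varphi^\pi)\subseteq\pi(\free(\varphi))$ and $\varphi^\pi(G,\nu)=\varphi(G,\nu\circ\pi)$ for all $G$ and $\nu$.
\end{proposition}

\section{Separation Power of Tensor Languages}\label{sec:sep}

\subsection{Separation Power}

\begin{definition}
For a map $p$ on $\cG_s$, let $\rho_s(p)$ be the set of pairs of inputs on which $p$ takes the same value. For a fragment $\cL$ of $\TL(\Omega)$, let $\rho_s(\cL)$ be the intersection of the relations $\rho_s(\varphi)$ over all $\varphi\in\cL$ with free variables among $x_1,\ldots,x_s$.
\end{definition}

We call two maps on $\cG_s$ \emph{equivalent}, written $p\simeq q$, if $\rho_s(p)=\rho_s(q)$. This means that each determines the other: $q=h\circ p$ for one injective map $h$, the same for all graphs. Hence, replacing $p$ by $q$ inside a tuple or a multiset yields an equivalent map. We use this rule freely.

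\subsection{Main Results}

The following theorems are those of \citet{gr}, under their original numbers. They hold for all $k\geq1$, all $t\geq0$ and every collection $\Omega$, including the empty one.

\begin{theorem}\label{thm:stable}
$\rho_1\bigl(\vwl_k^{(\infty)}\bigr)=\rho_1\bigl(\TL_{k+1}(\Omega)\bigr)$.
\end{theorem}

This is a consequence of the main theorem, in which rounds correspond to summation depth.

\begin{theorem}\label{thm:main}
$\rho_1\bigl(\vwl_k^{(t)}\bigr)=\rho_1\bigl(\TL_{k+1}^{(t)}(\Omega)\bigr)$.
\end{theorem}

\paragraph{Guarded expressions.}
Message passing sums over neighbors only. Let $\{x,y\}=\{x_1,x_2\}$. An expression is \emph{guarded in $x$} if it is built by pointwise operations from the atoms $\one_{x=x}$, $\one_{x\neq x}$, $P_j(x)$ and from summations $\sum_y\bigl(E(x,y)\cdot\psi\bigr)$ with $\psi$ guarded in $y$. The guarded expressions of depth at most $t$ form $\GTL^{(t)}(\Omega)$.

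\begin{theorem}\label{thm:guarded}
$\rho_1\bigl(\crf^{(t)}\bigr)=\rho_1\bigl(\GTL^{(t)}(\Omega)\bigr)$.
\end{theorem}

\paragraph{Graph embeddings.}
Expressions without free variables assign numbers to graphs. Parts (1) and (2) below are the original statement. Part (3) is a by-product of our proof. It describes each fixed depth, for every $k$, by the multiset of diagonal labels $\dwl_k^{(t)}(G):=\bag{\vwl_k^{(t)}(G,v)\mid v\in V_G}$.

\begin{theorem}\label{thm:graph}
The following identities hold.
\begin{enumerate}
\item[(1)] $\rho_0\bigl(\gcr^{(t)}\bigr)=\rho_0\bigl(\TL_2^{(t+1)}(\Omega)\bigr)=\rho_0\bigl(\gwl_1^{(t)}\bigr)$.
\item[(2)] $\rho_0\bigl(\gwl_k^{(\infty)}\bigr)=\rho_0\bigl(\TL_{k+1}(\Omega)\bigr)$.
\item[(3)] $\rho_0\bigl(\dwl_k^{(t)}\bigr)=\rho_0\bigl(\TL_{k+1}^{(t+1)}(\Omega)\bigr)$.
\end{enumerate}
\end{theorem}

\paragraph{Tuple embeddings.}
The statement that we prove by induction concerns the $k$-tuples on which $\WL{k}$ operates. Theorem~\ref{thm:main} follows from it by merging all free variables into one.

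\begin{proposition}\label{prop:tuples}
$\rho_k\bigl(\wl_k^{(t)}\bigr)=\rho_k\bigl(\TL_{k+1}^{(t)}(\Omega)\bigr)$.
\end{proposition}

\paragraph{The role of functions.}
The collection $\Omega$ enters the proofs only through fact (B), which does not depend on what the pointwise operations are. This explains why $\Omega$ has no effect on separation power. Aggregation functions such as mean or maximum can be added as well, without changing any of the identities (Section~\ref{app:aggr}).

\section{Consequences for GNNs}

\citet{gr} obtain their bounds for specific architectures from the statements of Theorems~\ref{thm:stable}--\ref{thm:graph} and their extension to general aggregation. Those applications carry over unchanged, and we do not repeat them. Theorem~\ref{thm:graph}(3) adds the following.

\medskip\noindent
\textbf{\textit{A vertex embedding in $\TL_{k+1}^{(t)}(\Omega)$, followed by a readout over all vertices, is bounded in separation power by the diagonal labels of $t$ rounds of $\WL{k}$.}}

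\medskip\noindent
Indeed, the readout increases the depth by one. This can be sharper than the bound by $\gwl_k^{(t)}$. For example, $\gwl_2^{(0)}$ determines the number of edges, whereas $\dwl_2^{(0)}$ sees only the vertex labels.

\section{Conclusion}

One summation in the tensor language reveals the same information as one round of the Weisfeiler-Leman algorithm. Closure under products accounts for the multiset in the update rule, and the bound on the number of indices accounts for the entries of that multiset. Changing the range of the summation gives the results for color refinement and for graph embeddings.

\appendix
\section*{Supplementary Material}

\section{Related Work, Continued}\label{app:related}

\paragraph{The route through logic.}
The proof in Section~C of \citet{gr} has five parts:
\begin{enumerate}
\item the correspondence between $\WL{k}$ and counting logic, taken from \citet{cfi} and \citet{grohe} and adapted to vertices and graphs;
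\item the comparison of finitary and infinitary counting logic, taken from \citet{otto};
\item a translation of expressions into formulas with uncountable disjunctions;
\item a translation of finite formulas into expressions, by interpolation; and
\item an extension to real labels, with one predicate for each coordinate and real number.
\end{enumerate}
We keep the idea of interpolation (Lemma~\ref{lem:sums}) and the variable count behind the first part (Lemma~\ref{lem:split}). Both logics, both translations and the separate treatment of real labels disappear. The imported theorems are not assumed: our entire induction takes the place that the proof of the first of them alone would occupy.

\paragraph{The route through homomorphisms.}
\citet[Theorem~2.2]{rs} give a self-contained proof that $t$ rounds of $\WL{k}$ correspond to homomorphism counts from labelled graphs with a $(k+1)$-pebble forest cover of depth $t$; see also \citet{fss}. Such counts are values of expressions made of products and summations. To reach Theorem~\ref{thm:main} from there, one must still convert between covers and expressions while preserving both parameters, eliminate the functions in $\Omega$, and handle real labels and diagonal tuples. Products of homomorphism tensors are used by \citet[Section~9.4]{clns} to bound the size of a separating pattern in terms of the number of rounds. Our argument does not track sizes. For graphons, \citet{grebik} and \citet{boker} use the Stone-Weierstrass theorem where we use Lemma~\ref{lem:sums}.

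\section{Details of Section~\ref{sec:tl}}\label{app:rename}

\begin{proof}[Proof of Proposition~\ref{prop:rename}]
We use induction on $\varphi$, for all $\pi$ at once. In an atom, replace each variable by its image under $\pi$. In a pointwise operation, rename the arguments. For $\varphi=\sum_x\psi$, the set $\pi(X\setminus\{x\})$ has at most $k$ elements, so some $y\in X$ lies outside it. Put $\pi':=\pi[x\mapsto y]$ and $\varphi^\pi:=\sum_y\psi^{\pi'}$. The depth is unchanged, and the free variables lie in $\pi'(\free(\psi))\setminus\{y\}\subseteq\pi(\free(\varphi))$. By the choice of $y$, we have $\nu[y\mapsto u]\circ\pi'=(\nu\circ\pi)[x\mapsto u]$ for every vertex $u$. Hence the sums $\varphi^\pi(G,\nu)$ and $\varphi(G,\nu\circ\pi)$ agree term by term.
\end{proof}

\section{Details of Section~\ref{sec:sep}}

Fix $k$ and $\Omega$. For $0\leq s\leq k+1$, let $\cL_s^{(t)}$ be the set of expressions in $\TL_{k+1}^{(t)}(\Omega)$ with free variables among $x_1,\ldots,x_s$. We view any set $\cL$ of such expressions as the map on $\cG_s$ that lists all their values:
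\[
\cL(G,\vv):=\bigl(\varphi(G,\vv)\bigr)_{\varphi\in\cL}.
\]
In this notation, Proposition~\ref{prop:tuples} reads $\cL_k^{(t)}\simeq\wl_k^{(t)}$. We usually omit the argument $G$, but every equivalence also compares inputs from different graphs.

\subsection{Sums and Subtuples}\label{app:lemmas}

Call $\cL\subseteq\cL_s^{(t)}$ an \emph{algebra} if it contains the constant $\one_{x_1=x_1}$ and is closed under linear combinations and products. These operations add neither variables nor depth, so $\cL_s^{(t)}$ is itself an algebra for $s\geq1$.

\begin{lemma}\label{lem:sums}
For an algebra $\cL\subseteq\cL_s^{(t)}$ and finite sets $A,B\subseteq\cG_s$,
\[
\sum_{z\in A}\psi(z)=\sum_{z\in B}\psi(z)\ \text{ for all }\psi\in\cL
\quad\Longleftrightarrow\quad
\bag{\cL(z)\mid z\in A}=\bag{\cL(z)\mid z\in B}.
\]
\end{lemma}
\begin{proof}
Equal multisets have equal sums. For the converse, fix $a\in A\cup B$. For each $b\in A\cup B$ with $\cL(b)\neq\cL(a)$, take an expression in $\cL$ that separates $a$ from $b$, and shift and scale it to have value $1$ at $a$ and $0$ at $b$. Let $\psi\in\cL$ be the product of these finitely many expressions, or the constant $1$ if there are none. On $A\cup B$, it is the indicator of $\cL(z)=\cL(a)$. Its sums over $A$ and $B$ are thus the multiplicities of $\cL(a)$ in the two multisets.
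\end{proof}

\begin{lemma}\label{lem:split}
As maps on $\cG_{k+1}$,
\[
\cL_{k+1}^{(t)}(\vv u)\simeq\bigl(\cL_k^{(t)}(\vv),\ \atp_{k+1}(\vv u),\ \cL_k^{(t)}(\vv[u/1]),\ldots,\cL_k^{(t)}(\vv[u/k])\bigr).
\]
\end{lemma}
\begin{proof}
A block is either an atom or a summation over some $x_i$, and in the latter case $x_i$ is not free in it. By (B), the list on the left is therefore equivalent to its sublist consisting of the atoms and, for each $i\in[k+1]$, the expressions in which $x_i$ is not free. The values of the atoms are equivalent to $\atp_{k+1}(\vv u)$. The expressions for $i=k+1$ give $\cL_k^{(t)}(\vv)$. For $i\leq k$, swapping $x_i$ and $x_{k+1}$ maps the expressions for $i$ bijectively onto $\cL_k^{(t)}$, so by (S) they give $\cL_k^{(t)}(\vv[u/i])$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:tuples} and Theorems~\ref{thm:stable} and~\ref{thm:main}}\label{app:main}

\begin{proof}[Proof of Proposition~\ref{prop:tuples}]
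We show $\cL_k^{(t)}\simeq\wl_k^{(t)}$ by induction on $t$. At depth $0$ all blocks are atoms, so $\cL_k^{(0)}\simeq\atp_k$ by (B). The induction step is the chain
\begin{align}
\cL_k^{(t+1)}(\vv)
&\simeq\Bigl(\cL_k^{(t)}(\vv),\ \bigl(\textstyle\sum_{u\in V_G}\psi(\vv u)\bigr)_{\psi\in\cL_{k+1}^{(t)}}\Bigr)\label{eq:1}\\
&\simeq\Bigl(\cL_k^{(t)}(\vv),\ \bag{\cL_{k+1}^{(t)}(\vv u)\mid u\in V_G}\Bigr)\label{eq:2}\\
&\simeq\Bigl(\cL_k^{(t)}(\vv),\ \bag{\bigl(\atp_{k+1}(\vv u),\cL_k^{(t)}(\vv[u/1]),\ldots,\cL_k^{(t)}(\vv[u/k])\bigr)\mid u\in V_G}\Bigr)\label{eq:3}\\
&\simeq\wl_k^{(t+1)}(\vv).\label{eq:4}
\end{align}

In \eqref{eq:1}, each entry on the right also occurs on the left, because $\cL_k^{(t+1)}$ contains $\cL_k^{(t)}$ and every $\sum_{x_{k+1}}\psi$ with $\psi\in\cL_{k+1}^{(t)}$. For the converse it suffices, by (B), to find on the right the value of each block of an expression in $\cL_k^{(t+1)}$. An atomic block belongs to $\cL_k^{(t)}$. Any other block has the form $\sum_{x_i}\psi$ with $\psi\in\cL_{k+1}^{(t)}$, and neither $x_i$ nor $x_{k+1}$ is free in this block. By (S), swapping these variables keeps its value and turns it into a summation over $x_{k+1}$, as required.

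Step \eqref{eq:2} is Lemma~\ref{lem:sums}, applied to sets of the form $\{(G,\vv u)\mid u\in V_G\}$. Step \eqref{eq:3} is Lemma~\ref{lem:split}. Here the entry $\cL_k^{(t)}(\vv)$ is left out of the multiset, since it does not depend on $u$ and is already recorded in front. Step \eqref{eq:4} is the induction hypothesis together with the definition of $\wl_k^{(t+1)}$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:stable} and~\ref{thm:main}]
We have $\cL_1^{(t)}\subseteq\cL_k^{(t)}$. Conversely, let $\pi$ send every variable to $x_1$. For each $\varphi\in\cL_k^{(t)}$, Proposition~\ref{prop:rename} gives $\varphi^\pi\in\cL_1^{(t)}$ with $\varphi^\pi(v)=\varphi(v,\ldots,v)$. Together with Proposition~\ref{prop:tuples}, this shows
\[
\cL_1^{(t)}(v)\simeq\cL_k^{(t)}(v,\ldots,v)\simeq\wl_k^{(t)}(v,\ldots,v)=\vwl_k^{(t)}(v),
\]
which is Theorem~\ref{thm:main}. Intersecting the relations over all $t$ gives Theorem~\ref{thm:stable}.
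\end{proof}

\subsection{Proof of Theorem~\ref{thm:guarded}}

Let $\cK^{(t)}$ be the algebra of expressions of depth at most $t$ that are guarded in $x_1$. We show $\cK^{(t)}\simeq\crf^{(t)}$. For $t=0$, both are equivalent to the vertex label by (B). The induction step is
\begin{equation}\label{eq:guarded}
\begin{aligned}
\cK^{(t+1)}(v)&\simeq\Bigl(\cK^{(t)}(v),\ \bigl(\textstyle\sum_{u\in N_G(v)}\psi(u)\bigr)_{\psi\in\cK^{(t)}}\Bigr)\\
&\simeq\Bigl(\cK^{(t)}(v),\ \bag{\cK^{(t)}(u)\mid u\in N_G(v)}\Bigr)\ \simeq\ \crf^{(t+1)}(v).
\end{aligned}
\end{equation}
The first equivalence holds by (B) and (S): the non-atomic blocks of expressions in $\cK^{(t+1)}$ are exactly the summations $\sum_{x_2}\bigl(E(x_1,x_2)\cdot\psi'\bigr)$, where $\psi'$ arises from some $\psi\in\cK^{(t)}$ by swapping $x_1$ and $x_2$. The second is Lemma~\ref{lem:sums}, and the third is the induction hypothesis.\qed

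\subsection{Proof of Theorem~\ref{thm:graph}}

\emph{Part (3).} The blocks of an expression without free variables are summations without free variables. By (S), we may take them to be over $x_1$. Hence (B), Lemma~\ref{lem:sums} and Theorem~\ref{thm:main} give, in this order,
\begin{equation}\label{eq:graph}
\cL_0^{(t+1)}(G)\simeq\bigl(\textstyle\sum_{v\in V_G}\psi(v)\bigr)_{\psi\in\cL_1^{(t)}}\simeq\bag{\cL_1^{(t)}(v)\mid v\in V_G}\simeq\dwl_k^{(t)}(G).
\end{equation}

\emph{Part (2).} By Proposition~\ref{prop:tuples} and Lemma~\ref{lem:sums}, $\gwl_k^{(t)}(G)$ is equivalent to the list of the sums $\sum_{\vv\in V_G^k}\psi(\vv)$ with $\psi\in\cL_k^{(t)}$. Each such sum is the value of $\sum_{x_1}\cdots\sum_{x_k}\psi\in\cL_0^{(t+k)}$. On the other hand, with $n=|V_G|$, the list contains $n^k$, and it contains $n^{k-1}\sum_{v\in V_G}\psi(v)$ for every $\psi\in\cL_1^{(t)}$. By \eqref{eq:graph}, it therefore determines $\cL_0^{(t+1)}(G)$. We obtain
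\[
\rho_0\bigl(\TL_{k+1}^{(t+k)}(\Omega)\bigr)\subseteq\rho_0\bigl(\gwl_k^{(t)}\bigr)\subseteq\rho_0\bigl(\TL_{k+1}^{(t+1)}(\Omega)\bigr),
\]
and intersecting over all $t$ proves (2).

\emph{Part (1).} Since $\dwl_1^{(t)}=\gwl_1^{(t)}$, the second identity is a case of (3). What remains is $\gwl_1^{(t)}\simeq\gcr^{(t)}$. This is Proposition~V.4 of \citet{grohe}, and we include a proof. We claim that
\begin{equation}\label{eq:crwl}
\wl_1^{(t)}(v)\simeq\bigl(\crf^{(t)}(v),\gcr^{(t-1)}(G)\bigr),
\end{equation}
where $\gcr^{(-1)}$ is constant. Each label records its predecessor, so $\gcr^{(t)}$ determines $\gcr^{(t-1)}$. Taking multisets over $v$ in \eqref{eq:crwl} therefore gives $\gwl_1^{(t)}\simeq\gcr^{(t)}$.

The claim is clear for $t=0$; assume it for $t$. The type $\atp_2(vu)$ adds to the labels of $v$ and $u$ only whether $u$ is $v$, a neighbor of $v$, or neither. The labels of the vertices of the third kind are found by removing those of the first two kinds from $\gwl_1^{(t)}(G)$. Thus
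\[
\wl_1^{(t+1)}(v)\simeq\bigl(\wl_1^{(t)}(v),\bag{\wl_1^{(t)}(u)\mid u\in N_G(v)},\gwl_1^{(t)}(G)\bigr)\simeq\bigl(\crf^{(t+1)}(v),\gcr^{(t)}(G)\bigr),
\]
where the last step uses \eqref{eq:crwl} for $t$ and its consequence $\gwl_1^{(t)}\simeq\gcr^{(t)}$.\qed

\subsection{Other Aggregation Functions}\label{app:aggr}

\citet[Section~C.5]{gr} extend the language by expressions $\mathsf{aggr}_x^F(\psi_1,\ldots,\psi_p)$. Here $F$ maps finite multisets of vectors in $\R^p$ to reals, and is applied to the multiset of values of $(\psi_1,\ldots,\psi_p)$ as $x$ ranges over $V_G$. In a conditional variant, $x$ ranges over the neighbors of another variable $y$. Both constructs bind $x$ and add one to the depth. The guarded fragment admits only the conditional variant, with arguments guarded in $x$.

\begin{proposition}
Theorems~\ref{thm:stable}--\ref{thm:graph} and Proposition~\ref{prop:tuples} remain true when any collection of aggregation functions is added to the language.
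\end{proposition}
\begin{proof}
It suffices to add all aggregation functions, since every other choice lies between this language and $\TL(\Omega)$. Outside the guarded fragment, the conditional variant is then redundant: supply $E(y,x)$ as a further argument, and let $F$ discard the vectors in which it is $0$.

Treat aggregations like summations in the definition of blocks. Facts (B) and (S), Proposition~\ref{prop:rename} and both lemmas hold with the same proofs. Only the first step of the chains \eqref{eq:1}--\eqref{eq:4}, \eqref{eq:guarded} and \eqref{eq:graph} used that every non-atomic block is a summation. In each chain, the first term still determines the second, and the second is equivalent to the third by Lemma~\ref{lem:sums}. The third term determines the first: after the same swap of variables as before, the value of a new block is obtained by projecting the displayed multiset to the coordinates $\psi_1,\ldots,\psi_p$ and applying $F$. So the three terms are still equivalent, and the rest of the proofs is unchanged.
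\end{proof}

\end{document}
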